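# The Memory Needed for Learning from Noisy, Incomplete and Imperfect Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Fulk, Jain and Osherson studied two obstacles to language identification in the limit: finitely many errors in the text, and a bound on the number of examples a learner may store besides its current conjecture. We determine how much example memory is needed by the classes that can be learned despite such errors.

For learners that need not be computable, every class identifiable from incomplete text is so identifiable by a learner that stores only the largest example seen. This example cannot in general be dispensed with, whereas noisy and imperfect text require none. For computable learners and classes contained in a uniformly recursive family, imperfect text requires no stored example, noisy text requires exactly one in the worst case, and for incomplete text no finite number suffices. For computable learners and arbitrary classes of recursive languages, no finite number suffices for any of the three kinds of text. Throughout, conjectures may be padded and must converge syntactically.

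## 1 Introduction

Consider a child who hears the sentences of a language one after another and from time to time revises a grammar. In Gold's model [8] the child succeeds if the revisions end with a correct grammar. The model makes two generous assumptions: the child hears exactly the sentences of the language, and remembers all of them.

Osherson, Stob and Weinstein [14] weakened both assumptions. A text is *noisy* if it has finitely many intruding sentences, *incomplete* if it lacks finitely many, and *imperfect* if it may have both defects. A *memory limited*, or *iterative*, learner retains only its last conjecture. A *memory bounded* learner also retains a fixed number of examples of its choice.

Fulk, Jain and Osherson [7] proved that imperfect text is more harmful to computable learners than noisy text. In a separate argument they proved that one stored example increases learning power. Their learner essentially keeps the largest example it has seen. Lange and Zeugmann [13] established that each further stored example gives further power. Later work on the two subjects includes [6] and [3, 9].

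This paper shows that the two subjects are closely connected. Forgetting a sentence resembles never having heard it, so a class that tolerates errors might be expected to tolerate forgetting. The difficulty is that the errors are finite in number, while a memory bounded learner forgets almost everything. We show that in several settings the largest example bridges this gap, and we determine the settings in which it does.

The results are collected in the following table. A *machine* is a computable learner, and an *indexed family* is a uniformly recursive list of languages. Thus the middle row covers every class of regular, context-free or context-sensitive languages.

| Learners and classes | Imperfect | Noisy | Incomplete |
|---|---|---|---|
| Arbitrary learners, r.e. languages | 0 (Thm. 18) | 0 (Thm. 18) | 1 (Thms. 10, 13) |
| Machines, subclasses of indexed families | 0 (Thm. 19) | 1 (Thms. 19, 20) | ∞ (Thm. 23) |
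| Machines, recursive or r.e. languages | ∞ (Thm. 26) | ∞ (Thm. 26) | ∞ (Thm. 26) |

Each entry concerns the classes that learners of its row can identify, with unrestricted memory, from the texts of its column.

- **0** means that iterative learners identify all these classes from the same texts.
- **1** means that learners storing the largest example do so, and that for some class every iterative learner fails, even on accurate text.
- **∞** means that for some class every learner storing a bounded number of examples fails, even on accurate text. Indeed $o(z)$ bits of arbitrary memory do not suffice, where $z$ is the largest example seen. Note that $z+1$ bits record the whole set of examples.

For arbitrary learners we prove more. If a class remains learnable after the deletion of any fixed finite set of sentences, then one stored example suffices on accurate text (Theorem 10). So, computability aside, the memory hierarchy above its first level is due entirely to classes in which some finite set of sentences is indispensable.

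The closest earlier results obtain such a collapse from richer data. Memory limitation is harmless when every sentence recurs infinitely often [14]. For indexed families, Lange and Grieser [12] showed that one stored example suffices when negative data are supplied. They also showed that iterative learning suffices in Stephan's model of noise, where every correct datum recurs infinitely often. Our texts contain only positive data, and a sentence may occur just once. Bounded memory has recently been studied for generation and approximate identification in [4, 10]. The identification results of [10] concern finite classes and conjectures that merely name a member of the class. We follow [7] in allowing arbitrary grammars.

Section 3 gives the two simulations behind all the upper bounds. Sections 4 and 5 establish the finite entries of the table, and Section 6 the infinite ones.

## 2 Preliminaries

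### 2.1 Notation

For recursion theory we follow [15]. $N$ is the set of natural numbers, and $[0,m)=\{x\in N\mid x<m\}$. We write $A\subseteq^* B$ if $A-B$ is finite. A *language* is an r.e. subset of $N$, and $p$ is a *grammar* for the language $W_p$. $K$ is the halting problem. We fix a one-to-one recursive function $pad$ with $W_{pad(p,u)}=W_p$ and $pad(p,u)\ge\max(p,u)$.

Let $\langle i,y\rangle=2^i(2y+1)-1$, with projections $\pi_1,\pi_2$, and extend this pairing to triples. Note that $\langle i,y\rangle\ge\max(i,y)$. The sets
$$C_i=\{\langle i,y\rangle\mid y\in N\},\qquad C_{i,j}=\{\langle i,\langle j,y\rangle\rangle\mid y\in N\}$$
are arithmetic progressions. We call a set *regular* if it is a union of a finite set and finitely many arithmetic progressions. Such sets are regular languages in both unary and binary notation. $F_d$ is the finite set with $\sum_{x\in F_d}2^x=d$, so its elements are less than $d$.

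An *indexed family* [1] is a list $X_0,X_1,\ldots$ for which "$x\in X_j$" is decidable. The regular sets form an indexed family.

### 2.2 Learning Paradigms

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$. Its entries in $N$ are called *data* or *examples*, and they form the set $\mathrm{content}(T)$. We say that $T$ is a text *for* this set. The letters $\sigma,\tau,\alpha,\beta,\gamma$ denote finite sequences, and $\diamond$ denotes concatenation. A sequence is *over* $S$ if its content is a subset of $S$.

A *learner* $\mathbf M$ is a total function from finite sequences to $N$, and a *machine* is a recursive learner. $\mathbf M$ *converges to* $p$ on $T$ if it outputs $p$ on all but finitely many initial segments of $T$.

**Definition 1** [8, 14] Let $T$ be a text with content $S$, and let $L$ be a language.

(a) $T$ is *accurate* for $L$ if $S=L$, and *imperfect* for $L$ if $S$ and $L$ differ finitely. An imperfect text is *noisy* if $L\subseteq S$, and *incomplete* if $S\subseteq L$. We add the prefix "$a$-" when $S$ and $L$ differ in at most $a$ elements.

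(b) $\mathbf M$ *identifies* a class $\mathcal L$ from texts of a given kind if, for each $L\in\mathcal L$, it converges to a grammar for $L$ on every text of that kind for $L$.

For machines, the four kinds of text give the criteria written $\mathbf{TxtEx}$, $\mathbf{Im}^*\mathbf{TxtEx}$, $\mathbf N^*\mathbf{TxtEx}$ and $\mathbf{In}^*\mathbf{TxtEx}$ in [7].

A sequence $\sigma$ over $S$ is *stabilizing* for $\mathbf M$ on $S$ if $\mathbf M(\sigma\diamond\tau)=\mathbf M(\sigma)$ for all $\tau$ over $S$.

**Lemma 2** [2, 5] *If a learner $\mathbf M$ converges on every text for $S$, then every sequence over $S$ extends to a stabilizing sequence for $\mathbf M$ on $S$.*

Indeed, otherwise one could alternately force a change of conjecture and append the next element of $S$.

**Definition 3** An *incremental* learner has a *configuration* $(p,u)$, consisting of its conjecture $p$ and its memory $u$. It starts in a fixed configuration. A total update function gives the next configuration from the present one and the next entry of the text. An incremental machine is one with a recursive update function. An incremental learner is

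(a) *iterative* if $u$ is constant;

(b) a *$k$-example learner* if $u$ is a $k$-tuple, initially of $\#$'s, and each component of the next tuple is $\#$, the current entry, or a component of the present tuple;

(c) a *max learner* if $u$ is the largest datum so far ($\#$ if there is none), and the next conjecture depends only on $p$, the current entry and the updated $u$;

(d) *sublinear* if the number $v(z)$ of memory values reached on sequences over $[0,z]$ satisfies $\log v(z)=o(z)$.

Iterative learners are the 1-memory limited learners of [7]. A max learner is a 1-example learner, and it is 1-memory bounded in the sense of [7]. Every $k$-example learner is sublinear, because $v(z)\le(z+2)^k$. Section 7 comments on a difference between (b) and the wording of [7].

As in [7], a learner can keep information in the padding of its conjecture. On a text where it converges, it can alter this information only finitely often.

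## 3 Two Simulations

Our learners choose among *tickets*. A ticket proposes a grammar, on condition that certain data appear and that all data lie in a certain set.

**Definition 4** A *ticket system* consists of sets $X_j\subseteq N$, finite sets $D_{j,m}\subseteq N-[0,m)$, a function $g:N\to N$, and sets $V_0\subseteq V_1\subseteq\cdots$. Put
$$E_{j,m}=X_j\cup[0,m).$$
A *ticket* is a number $c=\langle j,m,v\rangle$. It is *valid* if it belongs to no $V_t$, and it *fits* $S$ if $D_{j,m}\subseteq S\subseteq E_{j,m}$.

The system is *effective* if $g$, the relations "$x\in X_j$" and "$c\in V_t$", and the map from $(j,m)$ to the canonical index of $D_{j,m}$ are recursive.

**Lemma 5** *For each ticket system there is a max learner with the following property. Let $S$ be infinite, and suppose there is a $j$ such that, for all sufficiently large $m$, some valid ticket $\langle j,m,v\rangle$ fits $S$. Then on every text for $S$ the learner converges to a grammar for $W_{g(c)}$, for some valid ticket $c$ that fits $S$. If the system is effective, the learner is a machine.*

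**Proof**: Whether $\langle j,m,v\rangle$ fits does not depend on data below $m$. So if $m$ exceeds everything seen so far, the learner can still keep track of the answer, whatever it has forgotten. Doing so costs finitely many changes of conjecture. The learner takes on new obligations of this kind only when it lacks a usable ticket.

The *state* of the learner is a triple $(Q,R,c)$, where $Q$ and $R$ are finite sets and $c$ is a ticket or $\bot$. The initial state is $(\emptyset,\emptyset,\bot)$. The conjecture is $pad(g(c),w)$, where $w$ codes the state and $g(\bot)=0$. Thus the state can be recovered from the conjecture. A pair $(j,m)$ is *watched* if $m\in Q$ and $j\le m$.

On $\#$ nothing changes. On a datum $x$, let $h$ be one more than the largest datum so far, including $x$, and proceed as follows.

1. Put $x$ into $R$ if there is a watched pair $(j,m)$ such that either $x\in D_{j,m}$, or $R\subseteq E_{j,m}$ and $x\notin E_{j,m}$.
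2. Call a ticket $\langle j,m,v\rangle$ *available* if $(j,m)$ is watched, the ticket fits $R$, and it is not in $V_h$. If $c$ is an available ticket, keep $Q$ and $c$. Otherwise make a *revision*: let $c$ be the least available ticket below $h$, or $\bot$ if there is none, and put $h$ into $Q$.

Fix a text for $S$, and let $S_n$ be the content of its first $n$ entries. The value $h$ is nondecreasing and tends to infinity.

**Claim 6** *If $(j,m)$ is watched after $n$ entries, then a ticket $\langle j,m,v\rangle$ fits $R$ at that time if and only if it fits $S_n$.*

**Proof**: We always have $R\subseteq S_n$. It therefore suffices to verify that
$$D_{j,m}\cap S_n\subseteq R,\qquad\text{and}\qquad R\subseteq E_{j,m}\ \Rightarrow\ S_n\subseteq E_{j,m}.$$
When $m$ enters $Q$, all data seen lie in $[0,m)$, so both statements hold. Step 1 preserves them. □ (Claim 6)

**Claim 7** *There are only finitely many revisions.*

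**Proof**: Suppose otherwise. Then $Q$ receives arbitrarily large numbers, so the pair of some valid ticket $c^*$ that fits $S$ is eventually watched. By Claim 6, from some time on $c^*$ is available and below $h$. Every later revision selects a ticket $c\le c^*$, and this ticket is unavailable at the next revision.

A ticket ceases to be available only by entering $V_h$, or because $R\not\subseteq E_{j,m}$. Both conditions are permanent. Hence the tickets selected are all different, although there are only finitely many tickets $c\le c^*$. □ (Claim 7)

After the last revision $Q$ and $c$ are constant, and $c$ is available at every later datum. So $c$ is a valid ticket, and by Claim 6 it fits $S$. Only finitely many pairs are watched, and each causes at most $\mathrm{card}(D_{j,m})+1$ additions to $R$. Hence the state and the conjecture converge. In an effective system both steps are computable. ∎ (Lemma 5)

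The proof also applies if the learner starts late, having kept only the maximum over some initial part of the text. No pair is watched during that part, so Claim 6 is unaffected.

Without the maximum, a simple enumeration gives a weaker conclusion.

**Lemma 8** *For each ticket system there is an iterative learner with the following property. Let $S$ be an infinite set that some valid ticket fits. Then on every text for $S$ the learner converges to a grammar for $W_{g(c)}$, for some valid ticket $c=\langle j,m,v\rangle$ with $S\subseteq^* X_j$. If the system is effective, the learner is a machine.*

**Proof**: The state is a number $n$, initially $0$. In state $n$ the learner holds the ticket $c=\pi_1(n)=\langle j,m,v\rangle$ and conjectures $pad(g(c),n)$. On a datum $x$ it passes to state $n+1$ if $x\notin E_{j,m}$ or $c\in V_x$. Otherwise it stays in state $n$.

A state whose ticket is valid and fits $S$ is never left, so the state converges. The final ticket is valid, since arbitrarily large data arrive after it is adopted. All data arriving after that time lie in its set $E_{j,m}$, so $S\subseteq^*X_j$. ∎ (Lemma 8)

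## 4 One Stored Example Suffices for Incomplete Text

In this section learners need not be computable unless we say so. Deleting finitely many sentences from the universe can destroy identifiability, as noted for example in [11]. We consider the classes for which this never happens.

**Definition 9** $\mathcal L$ is *redundant* if for each $m$ there is a learner $\mathbf M_m$ that, for every $L\in\mathcal L$, converges to a grammar for $L$ on every text for $L-[0,m)$.

**Theorem 10**

(a) *Every redundant class is identified from accurate text by a max learner.*

(b) *Every class identifiable from incomplete text is identified from incomplete text by a max learner.*

*The max learners need not be computable.*

**Proof**: In (b) the given learner serves as $\mathbf M_m$ for every $m$, so we treat the two parts together. Assume $\mathcal L\ne\emptyset$, and let $X_0,X_1,\ldots$ list $\mathcal L$. By Lemma 2, choose a stabilizing sequence $\sigma_{j,m}$ for $\mathbf M_m$ on $X_j-[0,m)$. Put
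$$D_{j,m}=\mathrm{content}(\sigma_{j,m}),\qquad g(\langle j,m,v\rangle)=\mathbf M_m(\sigma_{j,m}),\qquad V_t=\emptyset.$$

Let $L\in\mathcal L$ be infinite, and let $S$ be the content of a text of the relevant kind for $L$. If $X_j=L$ and $m$ exceeds all elements of $L-S$, then $\langle j,m,0\rangle$ fits $S$. So Lemma 5 applies.

Now let $c=\langle j,m,v\rangle$ be any ticket that fits $S$. Then
$$\mathrm{content}(\sigma_{j,m})\subseteq S-[0,m)\subseteq X_j-[0,m).$$
Hence $\sigma_{j,m}$ extends to a text for $S-[0,m)$, and $\mathbf M_m$ converges to $g(c)$ on this text. In (a) it is a text for $L-[0,m)$. In (b) it is an incomplete text for $L$. In both cases $W_{g(c)}=L$, so the learner of Lemma 5 succeeds on $L$.

It remains to treat finite languages. The class contains at most one, since two of them would both become empty on deleting a large enough $[0,m)$. If $F\in\mathcal L$ is finite, the learner conjectures a specially padded grammar for $F$ as long as all data lie in $F$, and keeps the maximum meanwhile. At the first datum outside $F$ it starts the learner of Lemma 5. ∎ (Theorem 10)

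**Corollary 11** *Suppose that for each $a\in N$ some learner identifies $\mathcal L$ from $a$-incomplete text, or that for each $a\in N$ some learner identifies $\mathcal L$ from $a$-noisy text. Then a max learner, not necessarily computable, identifies $\mathcal L$ from accurate text.*

**Proof**: A text for $L-[0,m)$ is $m$-incomplete for $L$. Prefixing $0,\ldots,m-1$ makes it $m$-noisy for $L$. So $\mathcal L$ is redundant. ∎ (Corollary 11)

The construction is effective when the stabilizing sequences can be computed. A learner that outputs positions in a list $X_0,X_1,\ldots$ is *conservative* [1] if $\mathbf M(\sigma)=j\neq\mathbf M(\sigma\diamond\tau)$ implies $\mathrm{content}(\sigma\diamond\tau)\not\subseteq X_j$.

**Corollary 12** *Let $\mathcal L=\{X_0,X_1,\ldots\}$ be an indexed family without repetitions. Suppose that a conservative machine whose conjectures are positions in this list identifies $\mathcal L$ from incomplete text. Then a max machine identifies $\mathcal L$ from incomplete text.*

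**Proof**: Given $j$ and $m$, search for a sequence over $X_j-[0,m)$ on which the machine outputs $j$. One exists, and conservativeness makes it stabilizing on $X_j-[0,m)$. Use it as $\sigma_{j,m}$, and let $g(\langle j,m,v\rangle)$ be a grammar for $X_j$. The resulting system is effective. ∎ (Corollary 12)

We next show that the one example is needed.

**Theorem 13** *There is an indexed family of regular languages that a max machine identifies from incomplete text, but that no iterative learner, computable or not, identifies from accurate text.*

**Proof**: For $t\in\{0,1\}$ let $a_i^t=\langle0,2i+t\rangle$, and call $i$ the *rank* of this element. A set is *$n$-split* if there is no $i\ge n$ for which it contains both $a_i^0$ and $a_i^1$. Let $H_n=C_0\cup C_{n+1}$.

Suppose that $F_d$ is an $n$-split subset of $H_n$, that all ranks occurring in $F_d$ are below $r$, and that $t\in\{0,1\}$. For $j=\langle d,r,t\rangle$ define
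$$G_{n,j}=F_d\cup\{a_i^t\mid i\ge r\}\cup C_{n+1,j}.$$
This is an $n$-split subset of $H_n$. Let $\mathcal L$ consist of $C_0$, all $H_n$, and all these $G_{n,j}$. The conditions on the parameters are decidable, so $\mathcal L$ is an indexed family.

**Claim 14** *A max machine identifies $\mathcal L$ from incomplete text.*

**Proof**: No other member of $\mathcal L$ is almost contained in $C_0$ or in a given $G_{n,j}$. The other members almost contained in $H_n$ are $C_0$ and the sets $G_{n,j}$.

List $\mathcal L$ effectively by its parameters as $X_0,X_1,\ldots$. If $X_l=H_n$, let $D_{l,m}=\{a_i^0,a_i^1,\langle n+1,m\rangle\}$, where $i=\max(n,m)$. For the other $l$ let $D_{l,m}=\emptyset$. Then for $L\in\mathcal L$,
$$D_{l,m}\subseteq L\subseteq^*X_l\ \Rightarrow\ L=X_l.$$
Let all tickets be valid, and let $g(\langle l,m,v\rangle)$ be a grammar for $X_l$. If $S$ is a cofinite subset of $L=X_l$, then $\langle l,m,0\rangle$ fits $S$ for all large $m$. By the displayed implication, every ticket that fits $S$ proposes a grammar for $L$. Now apply Lemma 5. □ (Claim 14)

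**Claim 15** *No iterative learner identifies $\mathcal L$ from accurate text.*

**Proof**: Suppose that $\mathbf M$ does. We build a text for some $H_n$ on which $\mathbf M$ overlooks one element of each rank $i\ge n$.

Let $G^0=C_0$, and let $\sigma_0$ be stabilizing on $G^0$. Let $n=r_0$ exceed all ranks in $\sigma_0$. Suppose that $\sigma_s$ and $r_s\ge n$ are given, where $\mathrm{content}(\sigma_s)$ is an $n$-split subset of $H_n$ with all ranks below $r_s$. Put $t_s=s\bmod2$ and
$$F_d=\mathrm{content}(\sigma_s)\cup\{a_i^0,a_i^1\mid i<n\}\cup\{\langle n+1,s\rangle\},\qquad G^{s+1}=G_{n,\langle d,r_s,t_s\rangle}.$$
Extend $\sigma_s$ to a stabilizing sequence on $G^{s+1}$ that contains all of $F_d$. Choose $r_{s+1}>r_s$ above all ranks in that sequence, and append the elements $a_i^{t_s}$ with $r_s\le i<r_{s+1}$. Call the result $\sigma_{s+1}=\sigma_s\diamond\gamma_s$. It is still stabilizing on $G^{s+1}$, and the inductive conditions hold for it.

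Let $\beta_s$ list the elements $a_i^{1-t_s}$ with $r_s\le i<r_{s+1}$. These belong to $G^s$, so $\mathbf M(\sigma_s\diamond\beta_s)=\mathbf M(\sigma_s)$. Consider
$$T=\sigma_0\diamond\beta_0\diamond\gamma_0\diamond\beta_1\diamond\gamma_1\diamond\cdots.$$
This is a text for $H_n$. Since $\mathbf M$ is iterative, induction shows that its conjecture just before $\beta_s$ is $\mathbf M(\sigma_s)$. That is a grammar for $G^s\ne H_n$. So $\mathbf M$ fails on $T$. □ (Claim 15) ∎ (Theorem 13)

Corollary 11 assumes tolerance of every finite number of errors. No fixed number is enough.

**Theorem 16** *For each $a\in N$ there is a class of regular languages that a machine identifies from $a$-imperfect text, but that no sublinear learner identifies from accurate text.*

**Proof**: Call $\langle0,(2a+1)i+t\rangle$, for $t\le2a$, the *copies* of $i$. For finite $D$, let $\widehat D$ be the set of all copies of elements of $D$. The class consists of $C_0$ and all sets $\widehat D\cup C_1$.

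The machine conjectures $C_0$ until more than $a$ elements of $C_1$ have appeared. Afterwards it conjectures $\widehat D\cup C_1$, where $D$ consists of the numbers of which more than $a$ copies have appeared. This succeeds on $a$-imperfect text.

Suppose that a sublinear learner identifies the class from accurate text. Take a stabilizing sequence $\sigma$ on $C_0$, extended so that its content is $\widehat{[0,b)}$ for some $b$. For each $D\subseteq[b,r)$, append a listing of $\widehat D$ to $\sigma$. These $2^{r-b}$ sequences lead to one conjecture and to $2^{o(r)}$ memory values. So for large $r$ two of them lead to the same configuration. Continuing both with the same text for $C_1$ gives texts for different languages on which the learner has the same limit. ∎ (Theorem 16)

## 5 Noisy Text Versus Imperfect Text

Tolerance of noise restricts the structure of a class, by a standard use of stabilizing sequences (compare [14]).

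**Lemma 17** *If $\mathcal L$ is identifiable from noisy text, $L,L'\in\mathcal L$ and $L\subseteq^*L'$, then $L=L'$. In particular, if $\mathcal L$ contains a finite language, then it has no other member.*

**Proof**: Every text for $L\cup L'$ is noisy for $L'$. So the learner has a stabilizing sequence $\sigma$ on $L\cup L'$, and on $\sigma$ it outputs a grammar for $L'$. Following $\sigma$ by a text for $L$ gives a noisy text for $L$ on which the learner keeps this grammar. ∎ (Lemma 17)

Classes with at most one member are identified by constant machines. In the next two proofs we may therefore assume that the class is nonempty and that all its languages are infinite.

**Theorem 18** *Every class identifiable from noisy text is identified from imperfect text by an iterative learner, not necessarily computable.*

**Proof**: Let $X_0,X_1,\ldots$ list the class. Let all $D_{j,m}$ and $V_t$ be empty, and let $g(\langle j,m,v\rangle)$ be a grammar for $X_j$. The content of an imperfect text for a member $L$ is fitted by some ticket. So the learner of Lemma 8 converges to a grammar for some $X_j$ with $L\subseteq^*X_j$. By Lemma 17, $X_j=L$. ∎ (Theorem 18)

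This proof needs a list of exactly the languages in the class. A machine may have no such list, even when all the languages are regular. We now show that a list of any larger uniformly recursive family is enough, at the price of one stored example in the noisy case.

**Theorem 19** *Let $\mathcal L$ be contained in an indexed family.*

(a) *If a machine identifies $\mathcal L$ from imperfect text, then an iterative machine does so.*

(b) *If a machine identifies $\mathcal L$ from noisy text, then a max machine does so.*

**Proof**: Let $X_0,X_1,\ldots$ be the indexed family, let $\mathbf M$ be the given machine, and let $\sigma_0,\sigma_1,\ldots$ effectively list all finite sequences. Put $D_{j,m}=\emptyset$ and $g(\langle j,m,v\rangle)=\mathbf M(\sigma_v)$. Put $\langle j,m,v\rangle$ into $V_t$ if some $\tau$ over $E_{j,m}\cap[0,t)$ of length at most $t$ satisfies $\mathbf M(\sigma_v\diamond\tau)\ne\mathbf M(\sigma_v)$.

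This system is effective. A ticket $\langle j,m,v\rangle$ is valid exactly when no continuation of $\sigma_v$ over $E_{j,m}$ changes the conjecture of $\mathbf M$.

Let $S$ be the content of a text of the relevant kind for $L\in\mathcal L$, and choose $i$ with $X_i=L$. For all large $m$ we have $S\subseteq E_{i,m}$. Every text for $E_{i,m}$ is noisy for $L$, so Lemma 2 gives a valid ticket $\langle i,m,v\rangle$. Thus the hypotheses of Lemmas 5 and 8 hold.

For (a), the machine of Lemma 8 settles on a valid ticket $c=\langle j,m,v\rangle$ with $S\subseteq^*X_j$. Follow $\sigma_v$ by a text for $S\cap X_j$. This is an imperfect text for $L$, and $\mathbf M$ converges on it to $g(c)$. Hence $W_{g(c)}=L$.

For (b), the machine of Lemma 5 settles on a valid ticket $c=\langle j,m,v\rangle$ with $S\subseteq E_{j,m}$. Follow $\sigma_v$ by a text for all of $S$. This is a noisy text for $L$, and again $W_{g(c)}=L$. ∎ (Theorem 19)

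The stored example in (b) is necessary. The proof adapts an idea from the separation of noisy and imperfect text in [7]: one datum carries information that can be picked out of a finite list, but cannot be reconstructed if it is lost.

**Theorem 20** *There is a class of regular languages that a machine identifies from noisy text, but that no iterative machine identifies from accurate text.*

**Proof**: Let $f(e)=0$ if $W_e$ is infinite, and $f(e)=1+\mathrm{card}(W_e)$ otherwise. Write $q_{n,v}=\langle0,\langle n,v\rangle\rangle$. For $n=\langle d,e\rangle$ put
$$L_{n,v}=F_d\cup\{q_{n,v}\}\cup C_{n+1}.$$
Since $q_{n,v}\ge d$, none of the elements $q_{n,v}$ is in $F_d$. Let $\mathcal L$ consist of $C_0$ and all $L_{n,f(e)}$ with $n=\langle d,e\rangle$ and $F_d\subseteq C_0$.

After $s$ entries, the machine examines the datum whose first appearance is most recent. If it lies in $C_0$, or if there is no datum yet, the machine conjectures $C_0$. Suppose that it lies in $C_{n+1}$, where $n=\langle d,e\rangle$. Let $v$ be one more than the number of elements enumerated into $W_e$ within $s$ steps. The machine conjectures $L_{n,v}$ if $q_{n,v}$ has appeared, and $L_{n,0}$ otherwise. It uses a fixed grammar for each of these sets.

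On a noisy text for $C_0$, almost all new data lie in $C_0$. On a noisy text for $L_{n,f(e)}$, almost all new data lie in $C_{n+1}$. If $W_e$ is finite, then $v$ converges to $f(e)$, and $q_{n,f(e)}$ appears. If $W_e$ is infinite, then $v$ tends to infinity while only finitely many elements of $C_0$ appear, so the machine converges to $L_{n,0}$. Thus it identifies $\mathcal L$ from noisy text.

Suppose that an iterative machine $\mathbf M$ identifies $\mathcal L$ from accurate text. Fix a stabilizing sequence $\sigma$ on $C_0$, with content $F_d$. Given $e$, let $n=\langle d,e\rangle$, and let $T_e$ list $C_{n+1}$ in increasing order. Then $\sigma\diamond(q_{n,f(e)})\diamond T_e$ is a text for $L_{n,f(e)}$, and the datum $q_{n,f(e)}$ leaves the conjecture unchanged.

Hence $\mathbf M$ also converges on $\sigma\diamond T_e$ to a grammar $p_e$ for $L_{n,f(e)}$. These texts are recursive uniformly in $e$, so $e\mapsto p_e$ is recursive in $K$. But $W_e$ is infinite if and only if $q_{n,0}\in W_{p_e}$. This makes the $\Pi^0_2$-complete set $\{e\mid W_e\text{ is infinite}\}$ recursive in $K$, a contradiction. ∎ (Theorem 20)

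Theorems 18, 19(a) and 20 also sharpen the separation in [7].

**Corollary 21** *Some class of regular languages is identifiable by a machine from noisy text, but by no machine from imperfect text. For arbitrary learners, the two kinds of text give the same identifiable classes.*

## 6 Classes for Which Machines Need Unbounded Memory

It remains to establish the infinite entries of the table. Both proofs run a machine on two sequences at once. One is a genuine text. The other omits some of its data, but keeps returning to the same configuration. The following counting argument supplies the omissions.

**Lemma 22** *Let $\mathbf M$ be a sublinear learner, let $c_0<c_1<\cdots$ be an arithmetic progression, and let $B_r=\{c_y\mid r\le y<2r\}$. There is an $r_0$ such that the following holds for all $r\ge r_0$ and all $\sigma$ over $[0,c_{2r}]$.*

*Suppose that $\mathbf M(\sigma\diamond\gamma)=\mathbf M(\sigma)$ whenever $\mathrm{content}(\gamma)$ is a proper subset of $B_r$. Then there are $x\in B_r$ and sequences $\alpha,\beta$, with contents $B_r$ and $B_r-\{x\}$ respectively, such that $\sigma\diamond\alpha$ and $\sigma\diamond\beta$ lead to the same configuration.*

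**Proof**: Since $c_{2r}=O(r)$, we have $v(c_{2r})<2^r-1$ for all large $r$. Hence two different proper subsets $A,A'$ of $B_r$, listed after $\sigma$ in increasing order, lead to the same configuration. Name them so that there is an $x\in A-A'$. Obtain $\alpha$ and $\beta$ by appending the same listing of $B_r-\{x\}$ to the listings of $A$ and $A'$. ∎ (Lemma 22)

Let $\mathbf P_0,\mathbf P_1,\ldots$ effectively list all initial configurations paired with partial recursive update functions. Every incremental machine occurs in this list. Searches below are dovetailed and accept only computations that halt.

**Theorem 23** *There is an indexed family of regular languages that a machine identifies from incomplete text, but that no sublinear machine identifies from accurate text.*

**Proof**: The class $\mathcal L$ contains every $C_e$, together with the subsets of $C_e$ that are *created* by the following construction for $e$. The construction extends two sequences $\sigma$ and $\tau$ over $C_e$, both initially empty. The sets $B_r$ are those of Lemma 22 for the progression $C_{e,0}$.

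*Stage $s$.* Append the least element of $C_e-\mathrm{content}(\tau)$ to both sequences. Then search for an $r$ with $B_r\cap\mathrm{content}(\tau)=\emptyset$ for which one of the following cases holds, and act on the first instance found.

*Case 1*: Some $\gamma$ over $B_r$ has $\mathbf P_e(\sigma\diamond\gamma)\ne\mathbf P_e(\sigma)$.

Append $\gamma$ to both sequences, and go to stage $s+1$.

*Case 2*: There are $x\in B_r$ and $\alpha,\beta$, with contents $B_r$ and $B_r-\{x\}$, such that $\sigma\diamond\alpha$ and $\sigma\diamond\beta$ lead $\mathbf P_e$ to the same configuration.

Append $\alpha$ to $\tau$ and $\beta$ to $\sigma$, and call $x$ *hidden*. With the new $\sigma$, create the two languages
$$\mathrm{content}(\sigma)\cup C_{e,2s+1},\qquad \mathrm{content}(\sigma)\cup C_{e,2s+2}.$$
Search for a sequence $\gamma$ over one of them with $\mathbf P_e(\sigma\diamond\gamma)\ne\mathbf P_e(\sigma)$. Append $\gamma$ to both sequences, and go to stage $s+1$.

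A search may fail to end. In any case, descriptions of the created languages can be enumerated, so $\mathcal L$ is an indexed family of regular languages.

**Claim 24** *A machine identifies $\mathcal L$ from incomplete text.*

**Proof**: We first show that infinitely many elements of $C_e$ lie in no created language. Throughout the construction, $\mathrm{content}(\sigma)\subseteq\mathrm{content}(\tau)$. A hidden element lies in $C_{e,0}$, and it enters $\tau$ without entering $\sigma$. Every element of $C_{e,0}$ that later enters $\mathrm{content}(\sigma)$ is at that time new to $\tau$. So a hidden element never enters $\sigma$, and it lies in no created language.

If Case 2 occurs infinitely often, there are infinitely many hidden elements. Otherwise only finitely many languages are created for $e$, and each contains only finitely many elements of $C_{e,0}$. This proves the assertion.

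The machine reads $e$ from the first datum. After $t$ entries it runs the construction for $e$ for $t$ steps. It conjectures the first language created so far that contains all the data, or $C_e$ if there is none. It uses a fixed grammar for each language.

An incomplete text for $C_e$ contains an element lying in no created language, so the machine converges to $C_e$. Consider an incomplete text for a created language $L$, whose infinite part is $C_{e,j}$. Every language created earlier contains only finitely many elements of $C_{e,j}$, and is therefore eventually rejected. $L$ itself is never rejected. So the machine converges to $L$. □ (Claim 24)

**Claim 25** *No sublinear machine identifies $\mathcal L$ from accurate text.*

**Proof**: Suppose that $\mathbf P_e$ is such a machine. The first search of each stage ends, by Lemma 22. The search in Case 2 also ends: otherwise $\mathbf P_e(\sigma)$ would be a grammar for both of the two different languages just created.

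So all stages are completed, and the sequences $\tau$ form a text for $C_e$. After each pair of extensions, $\sigma$ and $\tau$ lead to the same configuration. Hence $\mathbf P_e$ changes its conjecture on this text in every stage, a contradiction. □ (Claim 25) ∎ (Theorem 23)

Thus Theorem 10(b) has no effective version for all indexed families. Our last theorem shows that Theorem 19 needs the languages to be recursive *uniformly*.

**Theorem 26** *There is a class of recursive languages that a machine identifies from imperfect text, and hence from noisy and from incomplete text, but that no sublinear machine identifies from accurate text.*

**Proof**: Let $Z_e=C_{2e+1}$ and $Y_j=C_{2j+2}$. The *blocks* are the disjoint sets $B^i=\{\langle0,y\rangle\mid2^i\le y<2^{i+1}\}$. For $j=\langle d,t\rangle$ let
$$G_j=F_d\cup Y_j\cup\bigcup_{i\ge t}B^i.$$

For each $e$ we build sequences $\sigma_0,\sigma_1,\ldots$, with $\sigma_0$ empty. At stage $s$, call $\gamma$ *admissible* if

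- $\gamma$ is over $Z_e\cup\{x\ge s\mid\pi_1(x)\text{ is even}\}$, and
- $\mathrm{content}(\sigma_s\diamond\gamma)$ includes no whole block.

Search for an admissible $\gamma$ with $\mathbf P_e(\sigma_s\diamond\gamma)\ne\mathbf P_e(\sigma_s)$. If one is found, put $\sigma_{s+1}=\sigma_s\diamond\gamma\diamond(\langle2e+1,s\rangle)$ and go to stage $s+1$. Let $A_e$ be the union of $Z_e$ and the contents of all $\sigma_s$ that are defined.

The set $A_e$ is r.e. uniformly in $e$. It includes no block, and it is disjoint from $Z_{e'}$ for $e'\ne e$. It is also recursive. If some stage does not end, then $A_e$ differs finitely from $Z_e$. Otherwise $x\in A_e$ if and only if $x\in Z_e\cup\mathrm{content}(\sigma_{x+1})$.

Let $\mathcal L$ consist of all $A_e$ and all $G_j$.

**Claim 27** *A machine identifies $\mathcal L$ from imperfect text.*

**Proof**: A *signal* occurs when an element of some $Z_e$ appears for the first time, or when the last missing element of a block appears. If the latest signal came from $Z_e$, the machine conjectures $A_e$. If it came from a block, the machine conjectures $G_j$, where $Y_j$ contains the most recent new datum from $\bigcup_lY_l$. It uses fixed grammars, and outputs $0$ when these instructions do not apply.

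On an imperfect text for $A_e$, infinitely many signals come from $Z_e$. Only finitely many come from elsewhere, since each of them requires its own intruding element. On an imperfect text for $G_j$, infinitely many signals come from blocks and finitely many from the sets $Z_e$. Moreover, almost all new data from $\bigcup_lY_l$ lie in $Y_j$. In both cases the machine converges correctly. □ (Claim 27)

**Claim 28** *No sublinear machine identifies $\mathcal L$ from accurate text.*

**Proof**: Suppose that $\mathbf P_e$ is such a machine. If all stages end, then the $\sigma_s$ form a text for $A_e$ on which $\mathbf P_e$ diverges. So some stage $s$ does not end, and no admissible continuation of $\sigma_s$ changes the conjecture $p=\mathbf P_e(\sigma_s)$. All sequences over $Z_e$ are admissible. Hence $W_p=A_e$.

Take $r_0$ from Lemma 22 for the progression $C_0$. Choose $t$ greater than $r_0$, $s$ and all data in $\sigma_s$. Let $F_d=\mathrm{content}(\sigma_s)$ and $j=\langle d,t\rangle$. All elements of $Y_j$, and of the blocks $B^i$ with $i\ge t$, exceed $t$.

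Starting from $\sigma=\tau=\sigma_s$, we extend two sequences in rounds $i=t,t+1,\ldots$. We maintain that they lead to the same configuration, and that $\sigma$ is $\sigma_s$ followed by an admissible sequence.

In round $i$, first append to both sequences the elements of $Y_j$ below $2^i$. All data in $\sigma$ are now below $\min B^i$. Appending any sequence whose content is a proper subset of $B^i$ preserves admissibility, and so preserves the conjecture $p$. Thus Lemma 22 applies with $r=2^i$. Append the resulting $\alpha$ to $\tau$, and $\beta$ to $\sigma$. Both conditions are maintained.

The sequences $\tau$ form a text for $G_j$, on which $\mathbf P_e$ outputs $p$ at the end of every round. But $G_j\ne A_e$, because $G_j\cap Z_e$ is finite. So $\mathbf P_e$ fails on $G_j$. □ (Claim 28) ∎ (Theorem 26)

## 7 Conclusions

We have determined the worst-case example memory for three kinds of inaccurate text in three settings. In each of the nine cases, either the largest example is all that needs to be stored, or no sublinear memory is enough. We close with two observations.

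First, the max learners need much less than the largest example. The proof of Lemma 5 uses only that $h$ is nondecreasing and exceeds all data seen. Let $f$ be any nondecreasing, unbounded recursive function. A learner may store $u=f(z)$ in place of the maximum $z$, and take for $h$ the least number with $f(h)>u$. So Theorems 10 and 19(b) and Corollaries 11 and 12 also hold for learners with $v(z)\le f(z)+2$. Under their hypotheses, the memory outside the conjecture can grow as slowly as any prescribed unbounded nondecreasing recursive function.

Second, Definition 3(b) requires the stored examples to be selected incrementally, as in [3, 13]. The definition of memory boundedness in [7] lets the selection depend on the whole history. Read literally, this makes two memory cells as powerful as unrestricted memory.

To see this, let $\mathbf M$ be any machine. Let $\mathbf M'$ output a grammar for $\emptyset$ until the first datum $y$ appears. From then on, let the memory hold $(y,\#)$, $(\#,y)$ or $(y,y)$, according as the current conjecture of $\mathbf M$ is greater than, less than or equal to the previous conjecture of $\mathbf M'$. Let $\mathbf M'$ accordingly add $1$, $-1$ or $0$ to its conjecture. Whenever $\mathbf M$ converges on a text with nonempty content, $\mathbf M'$ converges to the same grammar. The hierarchy stated without proof as Theorem 21 of [7] therefore fails for $i\ge2$ on the literal reading, and should be understood with incremental selection. Our upper bounds hold on either reading.

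## References

[1] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[2] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[3] J. Case, S. Jain, S. Lange, and T. Zeugmann. Incremental concept learning for bounded data mining. *Information and Computation*, 152:74–110, 1999.

[4] N. Flammarion, C. Pabbaraju, H. Papazov, M. Stouras, and O. Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.

[5] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[6] M. Fulk and S. Jain. Learning in the presence of inaccurate information. *Theoretical Computer Science*, 161:235–261, 1996.

[7] M. Fulk, S. Jain, and D. Osherson. Open problems in "Systems that Learn". *Journal of Computer and System Sciences*, 49:589–604, 1994. Theorem numbers refer to the manuscript dated March 12, 2007.

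[8] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[9] E. Kinber and F. Stephan. Language learning from texts: Mindchanges, limited memory and monotonicity. *Information and Computation*, 123:224–241, 1995.

[10] J. Kleinberg, A. Mehrotra, A. Saberi, and G. Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

[11] J. Kleinberg and F. Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295, 2025.

[12] S. Lange and G. Grieser. On the power of incremental learning. *Theoretical Computer Science*, 288:277–307, 2002.

[13] S. Lange and T. Zeugmann. Incremental learning from positive data. *Journal of Computer and System Sciences*, 53:88–103, 1996.

[14] D. Osherson, M. Stob, and S. Weinstein. *Systems that Learn*. MIT Press, Cambridge, Mass., 1986.

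[15] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York, 1967.
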